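# The Optimal Jump Probability of Hybrid Graph Sampling on Scale-Free Random Graphs

Claude

*Autonomous unpublished manuscript*

Abstract—**A hybrid graph sampler queries a random ID with probability $\alpha$ and otherwise takes a Metropolis-Hastings step. Its asymptotic variance is known to be convex in $\alpha$, but the minimizer depends on the entire spectrum of the graph. In this paper, we locate the minimizer on the giant component of a configuration model with degree exponent $\gamma>2$ and minimum degree $m$, when first the graph grows and then the density $\beta$ of valid IDs tends to zero. The answer is governed by $\kappa=m(\gamma-2)$. For every bounded, nondegenerate function of a node's degree and an independent attribute, the optimal $\alpha$ tends to $1-\kappa$ if $\kappa<1$. It is positive but vanishes at an explicit rate if $1\le\kappa\le2$, and it is zero for all small $\beta$ if $\kappa>2$. In particular, it tends to $3-\gamma$ on graphs with leaves and $2<\gamma<3$. For $\kappa<1$ we also obtain the leading term of the optimal variance, and the curve along which the optimal $\alpha$ falls from $1-\kappa$ to zero when the target is the frequency of a large degree.**

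## I. Introduction

Averages over the nodes of a large network are commonly estimated by crawling or by guessing IDs. The Metropolis-Hastings random walk (MHRW) returns a sample at every step, but its samples are correlated [2]. A guessed ID gives an independent uniform sample, but only a fraction $\beta$ of the guesses are valid. Xu, Lee and Eun [1] analyzed the sampler that guesses with probability $\alpha$ and crawls otherwise. They proved that its asymptotic variance is convex in $\alpha$, and gave conditions for the minimizer $\alpha^*$ to be 0 or 1. Between these extremes they found $\alpha^*$ by simulation. On a web graph, the best $\alpha$ for estimating the frequency of degree $d$ fell from 1 to 0 as $d$ grew [1, Fig. 4].

This raises a question: *can $\alpha^*$ be read off from the degree distribution of a scale-free network?* The degrees matter because MHRW accepts a move from a leaf to a neighbor of degree $k$ with probability only $1/k$. Heavy-tailed degrees thus create heavy-tailed holding times, which jumps cut short.

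Earlier analyses address other quantities. The effect of jumps on the spectral gap of the simple random walk is studied in [3], [4]. Ribeiro and Towsley [5] give an approximation to the error of MHRW without jumps, and [6], [7] give worst-case query bounds for crawlers in terms of mixing time and degrees. Liu, El Rouayheb and Dwyer [8] use jumps against the entrapment of a Metropolis-Hastings walk in decentralized learning. Mathematically, the closest work is that of Fontes and Mathieu [9]. They show that independent rates on $\mathbb{Z}^d$ with a polynomial tail at zero can slow the decay of the annealed return probability. In our problem the rates are determined by the graph itself, and a walk leaving one trap may enter another at the same hub. To our knowledge, the asymptotics of $\alpha^*$ have not been determined for any scale-free graph model.

In this paper, we answer the question for the configuration model with degree exponent $\gamma>2$ and minimum degree $m$. We let the graph grow first and then let $\beta\to0$, and we consider the bounded nondegenerate properties defined in Section II-B. With $\kappa=m(\gamma-2)$, we prove the following behavior.

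| Range | Optimal jump probability |
|---|---|
| $\kappa<1$ | $\alpha^*\to1-\kappa$ |
| $\kappa=1$ | $\alpha^*\asymp1/\log(1/\beta)$ |
| $1<\kappa<2$ | $\alpha^*\asymp\beta^{(\kappa-1)/(2-\kappa)}$ |
| $\kappa=2$ | $\log(1/\alpha^*)\asymp1/\beta$ |
| $\kappa>2$ | $\alpha^*=0$ for all small $\beta$ |

Thus, for $\kappa<1$, a fixed share of all queries should be spent on guesses, although almost all of them fail. This share does not depend on the property being estimated. In the same range we derive a limit curve for $\alpha^*$ against the degree $d$, whose transition occurs at $d\asymp\beta^{-(1-\kappa)/\gamma}$.

Our main tool is a weighted Poincaré inequality for MHRW that loses no logarithmic factor. Separating a well-connected cluster from the traps follows [9], and viewing that cluster as a decorated expander follows Benjamini, Kozma and Wormald [12]. The passage from such an inequality to decay of correlations is the method of Liggett [10] and Röckner and Wang [11].

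## II. Preliminaries

We first recall the variance formula for the hybrid sampler. We then define the graph model and pass to its local limit.

### A. Hybrid Sampler

On a finite connected graph with degrees $d_x$, MHRW moves along each edge $xy$ with probability $P_{xy}=1/\max(d_x,d_y)$ and otherwise stays. Let $L=I-P$. The hybrid sampler takes an MHRW step with probability $1-\alpha$, moves to a uniform node with probability $\alpha\beta$, and stays with probability $\alpha(1-\beta)$.

Let $f$ be a nodal property, centered under the uniform distribution. Its spectral measure $\mu$ on $[0,2]$ is defined by $\int\theta^k\mu(d\theta)=\langle f,L^kf\rangle$, and has total mass $\sigma^2=\mathrm{Var}(f)$. By [1, Eq. (9)], the sample mean has asymptotic variance

$$v(\alpha)=\int\Big[\frac{2}{\alpha\beta+(1-\alpha)\theta}-1\Big]\mu(d\theta).\tag{1}$$

The integrand is convex in $\alpha$, and strictly so unless $\theta=\beta$. Define

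$$\rho(t)=\langle f,e^{-tL}f\rangle,\qquad R(s)=\langle f,(s+L)^{-1}f\rangle=\int_0^\infty e^{-st}\rho(t)\,dt .$$

For $0<\alpha<1$, (1) becomes

$$v(\alpha)+\sigma^2=\frac{2R(s)}{1-\alpha}=\frac{2(\beta+s)R(s)}{\beta},\qquad s=\frac{\alpha\beta}{1-\alpha}.\tag{2}$$

### B. Scale-Free Random Graphs

Let $(p_k)_{k\ge1}$ be a degree distribution with $p_k\sim Ak^{-\gamma}$, where $A>0$ and $\gamma>2$. Write $\bar d$ for its mean, and set

$$m=\min\{k:p_k>0\},\qquad a=\gamma-2,\qquad\kappa=ma,\qquad p_k^*=kp_k/\bar d .$$

Let $D$ and $D^*$ have laws $p$ and $p^*$. We assume $\mathbb{E}[D^*-1]>1$, so that a giant component exists. This is automatic if $\gamma\le3$ or $m\ge2$.

Give $n$ nodes independent degrees with law $p$, adding one half-edge if the sum is odd, and pair the half-edges uniformly. Let $\mathcal{G}_n$ be the largest component. MHRW proposes along a uniformly chosen half-edge, so loops and parallel edges are allowed. Each node also has an independent attribute $\xi_x$, uniform on $[0,1]$. A *property* is a function $f(x)=\phi(d_x,\xi_x)$ with $\phi$ bounded and measurable.

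Let $\mathcal{T}$ be the random tree whose root $o$ has degree law $p$ and whose other nodes have degree law $p^*$, all independently and with attributes as above. Denote its law by $\mathbb{P}_0$. A *branch* of a node $x$ is a component of $\mathcal{T}-x$, and its *top* is the neighbor of $x$ in it. The branches of the root are i.i.d., and each is finite with some probability $q<1$. Note that $q=0$ if $m\ge2$. Let $\zeta=\mathbb{P}_0(|\mathcal{T}|=\infty)$, and let $\mathbb{P}$ and $\mathbb{E}$ refer to $\mathcal{T}$ conditioned to be infinite.

We use two standard facts.

- For each fixed radius, the empirical distribution of neighborhoods in $\mathcal{G}_n$ converges in probability to the law of the root's neighborhood under $\mathbb{P}$ [13, Theorems 2.5 and 3.2]. Independent marks can be added, since most pairs of neighborhoods are disjoint.
- The mass transport principle $\mathbb{E}\sum_xF(o,x)=\mathbb{E}\sum_xF(x,o)$ holds for every nonnegative, isomorphism-invariant function $F$ of the marked tree and two nodes [14].

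For a function $g$ of the rooted tree, $g(x)$ denotes its value with the root moved to $x$. Then $L$ is self-adjoint on $L^2(\mathbb{P})$, with Dirichlet form

$$\mathcal{D}(g)=\langle g,Lg\rangle=\tfrac12\,\mathbb{E}\sum_{y\sim o}P_{oy}\big(g(o)-g(y)\big)^2 .$$

From now on, $\mu,\rho,R,v$ and $\alpha^*$ refer to this operator, and a subscript $n$ refers to $\mathcal{G}_n$. Unless stated otherwise, we normalize $\mathbb{E}f=0$ and $|f|\le1$. We call $f$ *nondegenerate* if $m=1$ and $f$ is not a.s. zero, or if $m\ge2$ and $f$ is not a.s. zero on the nodes of degree $m$. The centered indicator of any degree $d$ with $p_d>0$ is nondegenerate.

**Lemma 1:** For $0<\alpha\le1$, $v_n(\alpha)\to v(\alpha)$ in probability. If $v(0)=\infty$, then $v_n(0)\to\infty$ in probability. If $\mu$ is not concentrated at one point, then $v$ has a unique minimizer $\alpha^*$ on $[0,1]$, and $\alpha_n^*\to\alpha^*$ in probability.

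*Proof:* The mean of $f$ and the moments of $\mu_n$ are determined by averages of bounded functions of neighborhoods. Hence $\mu_n\to\mu$ weakly in probability. The integrand in (1) is continuous for $\alpha>0$ and lower semicontinuous for $\alpha=0$, which gives the first two claims. The last holds because the $v_n$ are convex and $v$ is strictly convex. ■

## III. Trap Structure of the Crawler

In this section, we identify the places where MHRW is held for a long time and show that they determine its correlations. Positive constants $c,C$ may change from line to line, but never depend on the threshold $b$ introduced next.

### A. Hubs, Core and Traps

Fix a large integer $b$. A node is *light* if its degree is at most $b$, and is a *hub* otherwise. The infinite components of light nodes form the *core*, and the finite ones are *traps*. A branch is *open* if its top starts an infinite light path inside the branch, and *closed* otherwise.

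A *shape* $S$ is a finite rooted plane tree with prescribed degrees. Its unused half-edges are its *exits*. Write $j(S)$ for their number, and put

$$\mathrm{vol}(S)=\sum_{x\in S}d_x,\qquad w(S)=p_{d_o}\prod_{x\in S\setminus\{o\}}p^*_{d_x},\qquad f(S)=\sum_{x\in S}f(x).$$

For a shape with light nodes and for $k_1,\dots,k_j>b$,

$$\mathbb{P}_0(\text{the trap of }o\text{ is }S\text{, and its exits lead to degrees }k_1,\dots,k_j)=w(S)\prod_ip^*_{k_i}.\tag{3}$$

Every trap in an infinite tree has $j(S)\ge m$. This is clear for $m=1$, and follows from $j(S)=2+\sum_{x\in S}(d_x-2)$ otherwise. Let $k(S)$ be the smallest degree of a hub adjacent to $S$.

A hub of degree $k$ is *good* if at least $(1-q)k/2$ of its branches are open and its adjacent traps contain at most $C_0k$ nodes. The constant $C_0$ is fixed in the next proof. A trap is *regular* if its volume is at most $b$ and all adjacent hubs are good.

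**Lemma 2:** There is $\eta>0$ such that the following hold for all large $b$.

(a) $\sum_Sw(S)\,\eta^{j(S)}e^{\eta\,\mathrm{vol}(S)}\le1$. The same holds for shapes at the top of a branch, where the root has weight $p^*$ and the parent edge is not counted as an exit.

(b) For $i\in\{m,m+1\}$ and $\ell>0$, the root lies in a trap with $j(S)\ge i$ and $|S|k(S)>\ell$ with probability at most $C\ell^{-ia}$.

(c) A root of degree $k>b$ fails to be good with probability at most $Ce^{-ck}$. The root lies in an irregular trap with probability at most $Ce^{-cb}$.

*Proof:* Let $z=1-\frac34(1-q)$. Since $q<z<1$, we have $\sum_kp_k^*z^{k-1}<z$. Choose $\eta>0$ with $ze^\eta<1$ and

$$\eta+\sum_kp^*_ke^{\eta k}z^{k-1}\le z.$$

A half-edge is either an exit, of weight $\eta$, or leads to a further node. By induction on the height, the total weight of all its finite continuations is at most $z$. This gives (a) for branches. At the root the sum is at most $\sum_kp_k(ze^\eta)^k\le1$.

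Take $b$ so large that $\mathbb{P}(D^*>b)\le\eta$. Since $\mathbb{P}(D^*>t)\le Ct^{-a}$, (3) bounds the probability in (b) by

$$C\sum_Sw(S)\,\eta^{j(S)-i}\,(|S|/\ell)^{ia}\le C\ell^{-ia}.$$

The probability that a branch is closed is the smallest nonnegative solution of $y=\mathbb{P}(D^*>b)+\sum_{k\le b}p^*_ky^{k-1}$, and so is at most $z$. By (a), the light component of the root, or of the top within a branch, is finite with volume above $\ell$ with $\mathbb{P}_0$-probability at most $e^{-\eta\ell}$. Chernoff bounds now give the first part of (c), for a suitable $C_0$. A hub of degree $k$ borders at most $bk$ nodes in traps of volume at most $b$, so mass transport gives the second part. ■

Define the weight

$$W(x)=\begin{cases}b^{10}+|S|\,k(S),&x\text{ lies in a trap }S,\\ b^{10},&\text{otherwise.}\end{cases}$$

**Proposition 1:** For all large $b$ and every bounded $g$, there is a constant $\bar g$ with $|\bar g|\le\|g\|_\infty$ such that

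$$\mathbb{E}\Big[\frac{(g-\bar g)^2}{W}\Big]\le C\,\mathcal{D}(g)+Ce^{-cb}\|g\|_\infty^2.\tag{4}$$

*Proof:* See Appendix A. ■

The term $|S|k(S)$ is the time scale for leaving $S$ by its easiest exit. Proposition 1 says that, up to an exponentially small error, traps are the only obstacle to mixing on time scales beyond $b^{10}$.

### B. Decay of Correlations

If $f$ is nondegenerate, some shape $S_0$ with $m$ exits and $w(S_0)>0$ has $f(S_0)\ne0$ with positive probability. For $m\ge2$, take a single node of degree $m$. For $m=1$, take a single leaf, unless $f$ vanishes on leaves. In that case take a node of a degree $k$ on which $f$ does not vanish, together with $k-1$ leaves.

**Theorem 1:** For nondegenerate $f$, we have $ct^{-\kappa}\le\rho(t)\le Ct^{-\kappa}$ for all $t\ge1$.

*Proof:* Let $g_t=e^{-tL/2}f$. Then $|g_t|\le1$, $\mathrm{Var}(g_t)=\rho(t)$ and $\mathcal{D}(g_t)=-\rho'(t)$.

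For large $\ell$, apply (4) with $b=\lfloor\ell^{1/10}\rfloor$. By Lemma 2(b), $\mathbb{P}(W>2\ell)\le C\ell^{-\kappa}$. Splitting $\mathbb{E}(g_t-\bar g_t)^2$ according to whether $W\le2\ell$ gives

$$\rho(t)\le-C_1\ell\,\rho'(t)+C_1\ell^{-\kappa}.$$

After enlarging $C_1$, this holds for all $\ell>0$. The choice $\ell=(2C_1/\rho(t))^{1/\kappa}$ yields $(\rho^{-1/\kappa})'\ge c$, which proves the upper bound.

For the lower bound, let $\varphi$ equal the sign of $f(S)$ on every trap $S$ isomorphic to $S_0$, and zero elsewhere. The root lies in such a trap with probability $\vartheta\ge cb^{-\kappa}$, by (3). Mass transport gives

$$\langle f,\varphi\rangle=c_0\vartheta,\qquad\mathbb{E}|L\varphi|\le2m\vartheta/b,$$

where $c_0=\mathbb{E}|f(S_0)|/|S_0|>0$. Since $\frac{d}{dt}\langle g_t,\varphi\rangle=-\frac12\langle g_t,L\varphi\rangle$, we get $\langle g_t,\varphi\rangle\ge(c_0-mt/b)\vartheta$. For large $t$, take $b=\lceil2mt/c_0\rceil$. Cauchy–Schwarz then gives $\rho(t)\ge c_0^2\vartheta/4\ge ct^{-\kappa}$. Monotonicity of $\rho$ covers the remaining $t$. ■

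In particular, $\mu$ is not concentrated at one point, so Lemma 1 applies. Moreover, $v(0)=2\int_0^\infty\rho\,dt-\sigma^2$ is infinite exactly when $\kappa\le1$. In that range the asymptotic variance of pure MHRW on $\mathcal{G}_n$ diverges with $n$.

## IV. Optimal Jump Probability

In this section, we locate $\alpha^*$ as $\beta\to0$. We treat $\kappa<1$ and $\kappa\ge1$ in turn, and then let the estimated degree class vary with $\beta$.

### A. A Universal Jump Probability

For $\kappa<1$, the two-sided bounds of Theorem 1 do not determine the limit of $\alpha^*$, so we need exact asymptotics. For any property $f$, centered or not, define a constant $K_f$ as follows. If $m\ge2$, let

$$K_f=\Big(\frac{A\,\Gamma(a)}{\bar d}\Big)^m\Gamma(1-\kappa)\sum_{S:\,j(S)=m}w(S)\,|S|^{\kappa-2}\,\mathbb{E}[f(S)^2].\tag{5}$$

If $m=1$, let $\mathbb{E}^*$ denote expectation over a random branch $S$, restricted to the event that it is finite, and let

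$$K_f=\frac A\zeta\int_0^\infty\frac{\Phi_f(\tau)}{\tau^{a}}\,d\tau,\qquad\Phi_f(\tau)=\mathbb{E}^*\frac{f(S)^2}{1+\tau|S|}+\frac{\Big(\mathbb{E}^*\frac{f(S)}{1+\tau|S|}\Big)^2}{1-\mathbb{E}^*\frac1{1+\tau|S|}}.\tag{6}$$

The second term of $\Phi_f$ accounts for repeated trapping at one hub. The shape $S_0$ shows that $K_f>0$ for nondegenerate $f$.

**Proposition 2:** If $\kappa<1$ and $f$ is nondegenerate, then $K_f<\infty$ and $R(s)\sim K_fs^{\kappa-1}$ as $s\to0$.

*Proof:* See Appendix B. ■

**Theorem 2:** Let $\kappa<1$ and let $f$ be nondegenerate. As $\beta\to0$,

$$\alpha^*\to1-\kappa,\qquad v(\alpha^*)\sim\frac{2K_f\,\beta^{\kappa-1}}{\kappa^\kappa(1-\kappa)^{1-\kappa}}.$$

For every fixed $\alpha\in(0,1)$,

$$\frac{v(\alpha)}{v(\alpha^*)}\to\Big(\frac{1-\kappa}{\alpha}\Big)^{1-\kappa}\Big(\frac{\kappa}{1-\alpha}\Big)^{\kappa}.\tag{7}$$

*Proof:* By (2) and Proposition 2, $\beta^{1-\kappa}v(\alpha)\to2K_f\,\alpha^{\kappa-1}(1-\alpha)^{-\kappa}$ on $(0,1)$. The limit has its unique minimum at $1-\kappa$. Since the functions are convex, the convergence is locally uniform, and their minimizers and minima converge. ■

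For graphs with leaves and $2<\gamma<3$, Theorem 2 gives $\alpha^*\to3-\gamma$ for every nonconstant property. Pure jumping has variance $\sigma^2(2/\beta-1)$, so the hybrid gains a factor of order $\beta^{-\kappa}$ over it, while pure crawling has $v(0)=\infty$. The property affects only the constant $K_f$. One choice of $\alpha$ is therefore asymptotically optimal for all fixed nondegenerate properties.

### B. Transition to Pure Crawling

**Theorem 3:** Let $f$ be nondegenerate. If $\kappa>2$, then $\alpha^*=0$ for all sufficiently small $\beta$. If $1\le\kappa\le2$, then $\alpha^*>0$ for every $\beta$, and as $\beta\to0$,

$$\alpha^*\asymp\frac1{\log(1/\beta)}\ \ (\kappa=1),\qquad\alpha^*\asymp\beta^{\frac{\kappa-1}{2-\kappa}}\ \ (1<\kappa<2),\qquad\log\frac1{\alpha^*}\asymp\frac1\beta\ \ (\kappa=2).$$

*Proof:* By (2), $v'(\alpha)$ has the sign of $\psi(s)-\beta$, where $\psi(s)=R(s)/|R'(s)|-s$. We have $\psi>0$, because $R(s)+sR'(s)=\int\theta(s+\theta)^{-2}\mu(d\theta)$.

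If $\kappa>2$, Theorem 1 makes $R(0+)$ and $|R'(0+)|$ finite. Then $\psi(0+)>0$, and $\alpha^*=0$ whenever $\beta<\psi(0+)$.

For $1\le\kappa\le2$, Theorem 1 gives the following orders as $s\to0$:

$$\big(R(s),|R'(s)|\big)\asymp\begin{cases}\big(\log(1/s),\,1/s\big),&\kappa=1,\\ \big(1,\,s^{\kappa-2}\big),&1<\kappa<2,\\ \big(1,\,\log(1/s)\big),&\kappa=2.\end{cases}$$

Thus $\psi(0+)=0$ and $\alpha^*>0$. For any $s_0>0$, the optimal $s$ is below $s_0$ once $\beta<\psi(s_0)$. Hence the optimal $s$ tends to zero and satisfies

$$\beta=\frac{R(s)}{|R'(s)|}-s,\qquad\alpha^*=\frac{s}{\beta+s}=\frac{s|R'(s)|}{R(s)}.$$

Substituting the three orders and eliminating $s$ proves the claim. ■

The sufficient condition for pure crawling in [1, Proposition 1] requires a spectral gap of at least $\beta$. Theorem 1 shows that the limiting operator has no gap for any $\kappa$. Nevertheless, pure crawling is optimal for small $\beta$ when $\kappa>2$.

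### C. Estimation of Rare Degree Classes

Let $\pi_d=p_d(1-q^d)/\zeta$ be the limiting fraction of nodes of degree $d$, and let $f=\mathbf{1}_{\{d_x=d\}}-\pi_d$. Write $K_1$ for the constant (5) or (6) of the function identically equal to one.

**Theorem 4:** Let $\kappa<1$. Suppose that $\beta\to0$ and $d\to\infty$, with $(1-q)K_1\pi_d\,\beta^{\kappa-1}\to\chi\in(0,\infty)$. Then $\alpha^*$ converges to the unique solution $\alpha\in(0,1-\kappa)$ of

$$\frac{\alpha^{2-\kappa}}{(1-\alpha)^{1-\kappa}\,(1-\kappa-\alpha)}=\chi.\tag{8}$$

*Proof:* Appendix C shows that, if $s\to0$ with $\pi_d\asymp s^{1-\kappa}$, then

$$R(s)=\pi_d\Big[\frac1{1-q}+K_1\pi_ds^{\kappa-1}+o(1)\Big].\tag{9}$$

By (2), for each $\alpha\in(0,1)$,

$$\frac{(1-q)\big(v(\alpha)+\sigma^2\big)}{2\pi_d}\to\frac1{1-\alpha}+\chi\,\alpha^{\kappa-1}(1-\alpha)^{-\kappa}.$$

The derivative of the limit vanishes exactly when (8) holds. The left side of (8) increases from 0 to $\infty$ on $(0,1-\kappa)$. Convexity again gives convergence of the minimizers. ■

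The transition takes place at $d\asymp\beta^{-(1-\kappa)/\gamma}$, and on this scale $\alpha^*$ decreases from $1-\kappa$ to 0. The first term of (9) comes from visits to the degree-$d$ nodes and favors crawling. The second comes from time lost in traps elsewhere and favors jumping. This establishes, in our model, a decreasing profile of the kind observed in [1, Fig. 4].

## V. Conclusion

We have located the optimal jump probability of the hybrid sampler on large power-law configuration models with a sparse ID space. For nondegenerate properties of degrees and attributes, it is governed by $\kappa=m(\gamma-2)$, with thresholds at $\kappa=1$ and $\kappa=2$. Below the first threshold, the optimal probability, the loss from mistuning and the transition for rare degrees all have closed forms. These results take $n\to\infty$ before $\beta\to0$, and they do not cover graphs with clustering or degree correlations.

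## Appendix

### A. Proof of Proposition 1

The *resistance* of a path is the sum of $1/P_{xy}$ over its edges. By Cauchy–Schwarz, the squared change of $g$ along a path is at most its resistance times the sum of $P_{xy}(g(x)-g(y))^2$ over its edges. For a node set $U$, let $\mathcal{D}_U$ be the latter sum taken over all edges meeting $U$. An edge between light nodes has resistance at most $b$. We write $\mathrm{err}$ for any term bounded by $Ce^{-cb}\|g\|_\infty^2$. Such terms absorb powers of $b$.

*Step 1: The tree of junctions.* A *junction* is a light node with at least three open branches. Let $\omega\ge\frac34(1-q)$ be the probability that a branch is open. Under $\mathbb{P}_0$, the root has degree $k\le b$ and $i$ open branches with probability

$$h_{k,i}=p_k\binom ki\omega^i(1-\omega)^{k-i}.$$

The top of an open branch has degree $k$ and $i-1\ge1$ open child branches with probability

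$$\omega^{-1}p_k^*\binom{k-1}{i-1}\omega^{i-1}(1-\omega)^{k-i}=\frac{i\,h_{k,i}}{\bar d\,\omega^2}.$$

Thus $i$ is size-biased. Given $i$, the *decoration* of the node (its degree, attribute and closed branches) has the same law in both cases.

Follow an open branch through its open children until the first node with at least two of them, and call this path a *stem*. Its length is geometric. The stopping probability is bounded below uniformly in $b$, as one fixed $k\ge3$ with $p_k>0$ shows. The intermediate decorations are i.i.d., so their joint law is invariant under reversal.

Condition on the root being a junction. The junctions of its light component, joined by stems, form a tree $\mathcal{K}$ with degrees in $[3,b]$, in which non-root degrees are size-biased. Mark its nodes by their decorations and its edges by their stems. The marked tree determines $\mathcal{T}$, consistently under re-rooting. It is also the local limit of a configuration model with degrees in $[3,b]$ and conditionally independent marks.

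*Step 2: Expansion.* We include the standard counting argument (cf. [12]). Let this configuration model have $N$ half-edges, and let $H$ be the binary entropy in nats. For $0<y\le\frac12$, at most $e^{NH(y)/3}$ node sets have volume $yN$, because

$$\prod_x\big(y^{\deg(x)/3}+(1-y)^{\deg(x)/3}\big)\le1.$$

A given set of this volume has exactly $l\le\varepsilon yN$ boundary edges with probability at most

$$\binom{N/2}{l}2^l\binom{N/2-l}{(yN-l)/2}\Big/\binom N{yN}\le(N+1)\exp\Big(N\Big[\varepsilon y\ln\frac e{\varepsilon y}-\frac{H(y)}2\Big]\Big).$$

For a small absolute $\varepsilon$, we have $\varepsilon y\ln(e/(\varepsilon y))\le H(y)/12$ for all such $y$. Fix $\delta>0$. By a union bound, with probability tending to one, every set with $\delta\le y\le\frac12$ has at least $\varepsilon yN$ boundary edges.

Apply this to node sets defined by neighborhoods of fixed radius, pass to the limit, and approximate general events by such events. Simple random walk on the rooted marked tree $\mathcal{K}$, under the degree-biased law, then has conductance at least $\varepsilon$. A reversible chain with conductance at least $\varepsilon$ has spectral gap at least $c\varepsilon^2$ [15]. Let $\bar g$ be the mean of $g$ under this law, and subtract it, so that $\bar g=0$. We obtain

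$$\mathbb{E}[g^2;\text{junction}]\le C\,\mathbb{E}\Big[\sum_{z\sim_{\mathcal{K}}o}(g(o)-g(z))^2;\text{junction}\Big]\le Cb^2\mathcal{D}(g)+\mathrm{err}.\tag{10}$$

For the last inequality, these stems are edge-disjoint, and those of length at most $b$ have resistance at most $b^2$. Longer stems contribute to $\mathrm{err}$.

*Step 3: The core.* Call the components of the core minus its junctions *pieces*. A root in a piece has one or two open branches. If it has two, both stems end at junctions. If it has one, its stem ends either at a junction or at a node from which two more stems lead to junctions.

The piece therefore consists of the root, parts of at most three stems, and the light components at the tops of their closed branches. Conditioning a branch to be closed costs a factor of at most $1/\mathbb{P}(D^*>b)\le Cb^a$. By Lemma 2(a) and a union bound, all these stems and components have size at most $b$, except with probability $Ce^{-cb}$. The piece then has at most $b^4$ nodes.

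For such a piece $Z$ and an adjacent junction $z$,

$$\sum_{x\in Z}g(x)^2\le2b^9\mathcal{D}_Z+2b^4g(z)^2.$$

A junction borders at most $b$ pieces. Mass transport and (10) give

$$\mathbb{E}[g^2;\text{core}]\le Cb^9\mathcal{D}(g)+\mathrm{err}.\tag{11}$$

*Step 4: Hubs and traps.* Let $h$ be a good hub of degree $k$, and let $O(h)$ be the set of tops of its open branches. These are core nodes $y$ with $P_{hy}=1/k$. Averaging over them gives

$$g(h)^2\le C\mathcal{D}_{\{h\}}+\frac Ck\sum_{y\in O(h)}g(y)^2.\tag{12}$$

A core node has at most $b<k$ neighbors. Hence, by mass transport, (11) also holds with the good hubs in place of the core.

Assign each regular trap $S$ to an adjacent hub $h$ of degree $k=k(S)$, breaking ties by attributes. The path from any $x\in S$ to $h$ has resistance at most $k+2\,\mathrm{vol}(S)\le3k$. Therefore

$$\sum_{x\in S}\frac{g(x)^2}{W(x)}\le6\mathcal{D}_S+\frac{2|S|\,g(h)^2}{\max(k,b^{10})}.$$

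The traps assigned to $h$ contain at most $C_0k$ nodes. By (12), their last terms add up to at most

$$C\mathcal{D}_{\{h\}}+Cb^{-10}\sum_{y\in O(h)}g(y)^2.$$

Regular traps thus contribute at most $C\mathcal{D}(g)+Cb^{-9}\,\mathbb{E}[g^2;\text{core}]$ to the left side of (4). By (11), this is at most $C\mathcal{D}(g)+\mathrm{err}$. The core and the good hubs satisfy the same bound, since $W=b^{10}$ there. All remaining nodes contribute $\mathrm{err}$, by Lemma 2(c). ■

### B. Proof of Proposition 2

We build an approximate solution of $(s+L)u=f$ and bound its residual. Let $s$ be small, and put

$$b=\lceil\log^2(1/s)\rceil,\qquad B=s^{-2/3},\qquad V=\min(W,1/s),\qquad\|r\|_*^2=\langle r,(s+L)^{-1}r\rangle.$$

Note that $e^{-cb}$ is smaller than any fixed power of $s$.

*Step 1: A bound for residuals.* We claim that, if $\|r\|_\infty\le s^{-2}$, then

$$\|r\|_*^2\le C\,\mathbb{E}[r^2V]+C(\mathbb{E}r)^2/s+s^2.\tag{13}$$

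Let $g=(s+L)^{-1}r$ and $Q=\|r\|_*^2=s\,\mathbb{E}g^2+\mathcal{D}(g)$. We may assume $Q\ge s^2$. Since $\|g\|_\infty\le s^{-3}$, (4) gives $\mathbb{E}[(g-\bar g)^2/W]\le CQ$.

The event $\{W\le1/s\}$ has probability at least $\frac12$. Integrating $\bar g^2\le2g^2+2(g-\bar g)^2$ over it gives $s\bar g^2\le CQ$. As $1/V\le s+1/W$, it follows that $\mathbb{E}[(g-\bar g)^2/V]\le CQ$. Cauchy–Schwarz applied to $Q=\langle r,g-\bar g\rangle+\bar g\,\mathbb{E}r$ proves (13).

For centered $f$, bounded $u$ and $r=f-(s+L)u$, we also have

$$\mathbb{E}r=-s\,\mathbb{E}u,\qquad|R(s)-\langle f,u\rangle|=|\langle f,(s+L)^{-1}r\rangle|\le\sqrt{R(s)}\,\|r\|_*.\tag{14}$$

*Step 2: Local solutions.* For a finite node set $U$, let $G_U$ be the inverse of the $U\times U$ block of $s+L$. We use three elementary facts.

(G1) $G_U$ has nonnegative entries and row sums at most $1/s$. Also $G_U(x,y)\le G_U(y,y)$, and the latter is at most the resistance of any path from $y$ to $U^c$. For a regular trap, all entries are thus at most $3k(S)$.

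(G2) For $\varphi\ge0$, summing the equations for $G_U\varphi$ over $U$ gives
$$\sum_{x\in U,\,y\notin U}P_{xy}\,(G_U\varphi)(x)\le\sum_{x\in U}\varphi(x).$$

(G3) For a fixed shape $S$, as $s\to0$ and the exit degrees $k_i\to\infty$, every entry of $(s|S|+\sum_i1/k_i)\,G_S$ tends to 1. Indeed, the block is a fixed connected Laplacian plus a nonnegative diagonal matrix of trace $s|S|+\sum_i1/k_i\to0$.

The *star* $U$ of a good hub $h$ of degree $k$ consists of $h$ and all its finite branches of volume at most $b$. If $m\ge2$, it is just $\{h\}$. We have $|U|\le Ck$. Applying (G2) to the edges into the open branches gives

$$G_U(h,h)\le\frac2{1-q},\qquad(G_U\mathbf{1})(h)\le Ck.\tag{15}$$

If $m=1$, the *cells* are the stars of good hubs of degree above $B$. If $m\ge2$, they are the regular traps with $j(S)=m$ and $k(S)>B$. Cells are disjoint. For any property with $|f|\le1$, centered or not, let $u_f=G_Uf$ on each cell $U$, and $u_f=0$ elsewhere. Put $r_f=f-(s+L)u_f$. We shall prove

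$$\mathbb{E}[r_f^2V]=o(s^{\kappa-1}),\qquad\langle f,u_f\rangle=(K_f+o(1))\,s^{\kappa-1}.\tag{16}$$

This suffices. The second relation for the constant function gives $|\mathbb{E}u_f|\le\mathbb{E}u_1=O(s^{\kappa-1})$. For centered $f$, (13) and (14) then give $\|r_f\|_*^2=o(s^{\kappa-1})$, and hence $R(s)\sim K_fs^{\kappa-1}$.

*Step 3: The residual.* We have $r_f=f\,\mathbf{1}_{\{\text{in no cell}\}}+e$. Here $e(y)$ is the sum of $P_{xy}u_f(x)$ over the neighbors $x$ of $y$ that lie in a cell not containing $y$. Let $N(y)$ be their number. By (G1), (G2) and (15),

$$|e(y)|\le Cb\,N(y)\min\{1,\,1/(sd_y)\}.$$

If $m=1$, a branch counts toward $N(y)$ only if its top has degree above $B$. If $m\ge2$, it counts only if its top starts a finite light tree with $m-1$ further exits, all leading to degrees above $B$. So, given $d_o=k$, $N(o)$ is dominated under $\mathbb{P}_0$ by a binomial $(k,\epsilon)$ variable, where $\epsilon\le CB^{-a\max(1,m-1)}$ by Lemma 2(a).

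Since $a<1$, we have $\mathbb{E}\min(D,1/s)^2\le Cs^{a-1}$. Thus

$$\mathbb{E}[r_f^2V;\text{not in a trap}]\le Cb^{12}\big(1+\epsilon^2s^{a-1}\big)\le Cb^{12}\big(1+s^{\kappa-1+a/3}\big)=o(s^{\kappa-1}).$$

On traps inside cells, $r_f=0$. On other traps, $|r_f|\le Cb^2$. Such a trap is irregular, or has $j(S)>m$, or is regular with $k(S)\le B$. By Lemma 2, the expectations of $V$ over these three events are at most $b^{10}$ plus, respectively,

$$Ce^{-cb}/s,\qquad C\int_0^{1/s}\min(1,\ell^{-\kappa-a})\,d\ell,\qquad C\int_0^{bB}\ell^{-\kappa}\,d\ell.$$

Each is $O(s^{\kappa-1+\delta})$ for some $\delta>0$, which absorbs the factor $b^4$. This proves the first relation in (16).

*Step 4: The main term for $m\ge2$.* Here $\zeta=1$. By mass transport, (3) and Lemma 2(c),

$$\langle f,u_f\rangle=\sum_{\substack{j(S)=m\\ \mathrm{vol}(S)\le b}}\frac{w(S)}{|S|}\sum_{k_1,\dots,k_m>B}\ \prod_ip^*_{k_i}\;\mathbb{E}[f^TG_Sf]+o(1).$$

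Write the inner sum as an integral, with $k_i=\lceil\tau_i/s\rceil$. By (G3), $s\,f^TG_Sf\to f(S)^2/(|S|+\sum_i1/\tau_i)$. By (G1), it is at most $C|S|^2\min(1,\tau_1,\dots,\tau_m)$.

This bound is integrable against $\prod_i\tau_i^{-1-a}d\tau_i$ because $\kappa<1$, and the sum over $S$ converges by Lemma 2(a). We may therefore use dominated convergence, with $p_k^*\sim(A/\bar d)k^{-1-a}$. The identity

$$\int_{(0,\infty)^m}\frac{\prod_i\tau_i^{-1-a}\,d\tau_i}{|S|+\sum_i1/\tau_i}=\int_0^\infty e^{-|S|t}\big(\Gamma(a)t^{-a}\big)^m\,dt=\Gamma(a)^m\,\Gamma(1-\kappa)\,|S|^{\kappa-1}$$

then gives the constant (5).

*Step 5: The main term for $m=1$.* With $U$ the star of the root, mass transport gives

$$\langle f,u_f\rangle=\frac1\zeta\sum_{k>B}p_k\,\mathbb{E}_0[f^TG_Uf;\ o\text{ good}\mid d_o=k].$$

Let $S$ range over the branches in the star, with tops $t_S$. Taking a Schur complement gives $G_U(o,o)=1/\Delta$ and

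$$f^TG_Uf=\sum_Sf^TG_Sf+\frac1\Delta\Big(f(o)+\frac1k\sum_S(G_Sf)(t_S)\Big)^2,$$

$$\Delta=s+\sum_{y\sim o}P_{oy}-\frac1{k^2}\sum_SG_S(t_S,t_S).\tag{17}$$

Suppose that $k>b$ and $sk\to\tau\in[0,\infty)$. The entries of $G_S/k$ are at most 3. For fixed $S$ they tend to $1/(1+\tau|S|)$, by (G3). The branches are i.i.d., and finite branches have finite size moments by Lemma 2(a). Also $\sum_{y\sim o}P_{oy}=k^{-1}\sum_{y\sim o}\min(1,k/d_y)\to1$ in probability. The weak law of large numbers now yields

$$\Delta\to1-\mathbb{E}^*\frac1{1+\tau|S|},\qquad k^{-2}f^TG_Uf\to\Phi_f(\tau)\tag{18}$$

in probability, and the root is good with probability tending to one.

For a good root, $k^{-2}f^TG_Uf\le C/(sk)$ by (G1). The expectations therefore converge when $\tau>0$. They are also at most $C$, by (15), (17) and (G1). Since $k^2p_k\sim Ak^{-a}$ and $\tau^{-a}\min(1,1/\tau)$ is integrable, dominated convergence gives the constant (6). This completes the proof of (16). ■

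### C. Proof of (9)

We keep the notation of Appendix B. Since $d\asymp s^{-(1-\kappa)/\gamma}$, for small $s$ we have $b^{10}<d<s^{-1/2}<B$. Write $\mathbf{1}_d$ for the indicator of degree $d$.

On the star $U$ of each good hub $h$ of degree $d$, let $u'=G_U(\cdot,h)$, and let $u'=0$ elsewhere. By (G1) and (15), $0\le u'\le C$, so $\mathbb{E}u'\le Cd\pi_d=o(1)$. Set

$$u=u'-\pi_du_1,\qquad r'=\mathbf{1}_d-(s+L)u',\qquad r=f-(s+L)u=r'-\pi_dr_1.$$

The function $r'$ is the sum of two terms. The first is the indicator of the degree-$d$ hubs that are not good. It contributes $o(\pi_d)$ to $\mathbb{E}[r'^2V]$, by Lemma 2(c). The second is the outflow $e'$ from the stars, defined like $e$ in Appendix B. It satisfies $e'(y)\le CN'(y)/\max(d,d_y)$, where $N'(y)$ counts the neighbors of degree $d$. Given $d_o=k$, $N'(o)$ is binomial $(k,p_d^*)$ under $\mathbb{P}_0$. Hence

$$\mathbb{E}[e'^2V;\text{not in a trap}]\le Cb^{10}\big(p_d^*/d^2+(p_d^*)^2\big)\le Cb^{10}\pi_d\big(d^{-1}+d^{-a}\big)=o(\pi_d).$$

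Irregular traps contribute at most $Ce^{-cb}/s=o(\pi_d)$. A regular trap on which $e'\ne0$ has $j\ge2$ exits, one of which leads to degree $d$. On it, $e'\le Cj/d$ and $V\le2|S|d$. By (3) and Lemma 2(a), these traps contribute at most

$$\frac{Cp_d^*}{d}\,\mathbb{P}(D^*>b)\sum_Sw(S)\,\eta^{j(S)-2}j(S)^3|S|\le C\pi_db^{-a}=o(\pi_d).$$

Together with (16) and $\pi_d\asymp s^{1-\kappa}$, this gives $\mathbb{E}[r^2V]=o(\pi_d)$. Also $\mathbb{E}u=O(1)$, so $(\mathbb{E}r)^2/s=O(s)=o(\pi_d)$. By (13), $\|r\|_*^2=o(\pi_d)$.

No cell contains a node of degree $d$, so

$$\langle f,u\rangle=\langle\mathbf{1}_d,u'\rangle-\pi_d\,\mathbb{E}u'+\pi_d^2\,\mathbb{E}u_1.$$

Since $sd\to0$, (18) with $\tau=0$ gives $\Delta\to1-q$ at a root of degree $d$. This also holds for $m\ge2$, where the sums over $S$ in (17) are empty and $q=0$. By (15) and bounded convergence, the first term is $\pi_d(1/(1-q)+o(1))$. The second is $o(\pi_d)$, and the third is $(K_1+o(1))\pi_d^2s^{\kappa-1}$ by (16). Now (14) gives (9). ■
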